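# Solving Clarke-regular equations with and without the plenary hull of the generalized Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz equations $F(x)=0$ in $\mathbb R^n$ with a solution in the unit ball. We assume that every convex combination of Clarke generalized Jacobians of $F$ has its singular values in $[1/\kappa,\kappa]$. We prove that no algorithm, even a randomized one, solves all such equations to accuracy $\delta$ with a number of evaluations of $F$ polynomial in $n$, $\ln\kappa$ and $\ln(1/\delta)$. For $\kappa=1/\delta=2^n$ and $n$ large, $n^{c\ln n}$ evaluations are necessary, already for fixed points of contractions in an unknown norm. If the plenary hull of the Jacobians is given, $O(n^2\ln(2\kappa/\delta))$ evaluations suffice.

*Keywords:* Generalized Jacobian; Plenary hull; Support function; Contraction; Oracle complexity

## 1. Introduction

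Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Its Clarke generalized Jacobian $\mathcal JF(x)$ is the convex hull of the limits of classical Jacobian matrices at points tending to $x$. Clarke [3] showed that $F$ is invertible near $x$ when $\mathcal JF(x)$ contains no singular matrix. We use a global, quantitative form of this hypothesis.

**Definition 1.** Let $\mathcal K(F)$ be the closed convex hull of $\bigcup_x\mathcal JF(x)$. For $\kappa\ge1$, the map $F$ is *$\kappa$-regular* if every matrix of $\mathcal K(F)$ has its singular values in $[1/\kappa,\kappa]$.

Such a map has exactly one zero $x^*$ [13]. Regularity depends only on the images $\mathcal K(F)u$, $u\in\mathbb R^n$. It is therefore a property of the *plenary hull* of Halkin and Sweetser [15],
$$\operatorname{plen}\mathcal K=\{A:\ Au\in\mathcal Ku\text{ for all }u\}.$$
Hiriart-Urruty [8] expressed the support functions of the images of $\mathcal JF(x)$ by generalized directional derivatives. Imbert [11] then computed, in every direction, the support functions of $\mathcal JF(x)$ and of its plenary hull. The second is determined by its values at rank-one matrices.

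These formulas involve infinitely many values of $F$. How much is the information they contain worth when one has to solve $F(x)=0$? One might hope that an algorithm can learn the relevant part of the plenary hull as it proceeds, at polynomial cost. Our main result shows that it cannot.

An *algorithm* evaluates $F$ at successive points and then returns a point. Each point is a Borel function of the previous values and of a random seed. Values are exact, and only evaluations are counted.

**Theorem 1.** *There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and consider an algorithm that makes at most $n^{c\ln n}$ evaluations. Then there is a $2^n$-regular map $F$ on $\mathbb R^n$, with $|x^*|\le1$, for which the returned point $x$ satisfies*
$$|F(x)|>2^{-n}\quad\text{and}\quad|x-x^*|>2^{-n}$$
*with probability at least $1-n^{-c\ln n}$.*

*One can take $F=\mathrm{Id}-S$, where $S$ has values in the Euclidean unit ball and is a $(1-2^{-n})$-contraction for a norm satisfying $2^{-n}|\cdot|\le\|\cdot\|\le2^n|\cdot|$. This norm is not given to the algorithm.*

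The second result identifies the missing information.

**Theorem 2.** *Let $0<\delta\le1$, and let $\mathcal P$ be a compact convex set of matrices with singular values in $[1/\kappa,\kappa]$. There is a deterministic algorithm that uses only the support function of $\mathcal P$ at rank-one matrices and has the following property. If $\mathcal K(F)\subset\operatorname{plen}\mathcal P$ and $|x^*|\le1$, it finds $x$ with $|F(x)|\le\delta$ in at most*
$$1+n(n+1)\ln(9\kappa^3/\delta)$$
*evaluations.*

In particular, the equations of Theorem 1 are solved in $O(n^3)$ evaluations once $\operatorname{plen}\mathcal K(F)$ is known.

Polynomial bounds were known for contractions in the Euclidean norm [10], in $\ell_\infty$ (Chen, Li and Yannakakis [2]) and in every $\ell_p$ (Haslebacher, Lill, Schnider and Weber [7]). Theorem 2 adapts the centerpoint idea of [7]. To our knowledge, Theorem 1 is the first superpolynomial lower bound for regular equations, or for contractions of a finite-dimensional normed space.

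Section 2 collects four standard facts. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4. Section 5 compares them with earlier work.

## 2. Preliminaries

Euclidean norms are written $|\cdot|$, and products of Euclidean spaces carry the Euclidean norm. We set $t_+=\max(t,0)$ and, for $\alpha<\beta$,
$$[t]_\alpha^\beta=\min\Big(1,\frac{(t-\alpha)_+}{\beta-\alpha}\Big).$$

**Lemma 1.** *Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. Hence, if a Lipschitz map agrees at each point with one of finitely many maps that are $L$-Lipschitz for given seminorms, it is $L$-Lipschitz for these seminorms.*

**Lemma 2.** *Let $k$ be uniform on the unit sphere of $\mathbb R^d$. If $\xi\in\mathbb R^d$ and $t>0$, then $\langle k,\xi\rangle>t|\xi|$ with probability at most $e^{-dt^2/2}$.*

**Lemma 3.** *Let $\theta$ be uniform on an interval of length $1$, let $v,v'$ be vectors, and let $R>0$. Then $|v|>R|v'-\theta v|$ with probability at most $2/R$.*

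Indeed, $|v'-\theta v|\ge|\theta-\theta^*|\,|v|$ for a suitable number $\theta^*$.

The last fact is a case of the equilibrium theorem [1, Theorem 3.2.1].

**Lemma 4.** *Let $\mathcal C$ be an upper semicontinuous map from a closed ball centered at $0$ to the nonempty compact convex subsets of $\mathbb R^n$. Suppose that $\langle c,x\rangle>0$ whenever $x$ is on the boundary and $c\in\mathcal C(x)$. Then $0\in\mathcal C(x)$ for some $x$.*

## 3. The lower bound

We build contractions that depend on a string of random keys, and that disclose at most one new key per evaluation. The string will be much longer than the dimension.

### 3.1. Chains and the proof of Theorem 1

Fix an integer $B\ge2$ and a number $R\ge2$. Set
$$d=\lceil3200\ln R\rceil,\qquad\Gamma=8BR,\qquad W=64B.$$

A *key* is a pair $(k,\vartheta)$, with $k$ a unit vector of $\mathbb R^d$ and $\vartheta\in[0,1]$. Random keys are uniform and independent. Two keys are *separated* if $|\langle k,k'\rangle|\le1/20$. A string $\omega=(\omega_1,\dots,\omega_N)$ is *admissible* if its keys are pairwise separated. Two admissible strings are *compatible* if they are equal, or if each key of one is separated from each key of the other.

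**Definition 2.** A *chain* with parameters $(N,u,\Lambda,\alpha)$ consists of Euclidean spaces $Y$ and $U=Y\times\mathbb R\times Y^\flat$, with $\dim U\le u$, and of the following objects, depending measurably on a string $\omega$ of length $N$:

- a norm $\|\cdot\|_\omega$ on $Y$ and a map $T_\omega:Y\to Y$;
- a nonempty compact set $\Phi_\omega$ of linear forms on $U$;
- maps $D_\omega:Y\times[0,\infty)\to[0,\infty)$ and $H_\omega:Y\times[0,\infty)\to U$.

We omit $\omega$ when possible. We put $p=\max_{\varphi\in\Phi}\varphi$ and $\rho(y)=p(y,1,0)$, and we require five properties.

**(a)** We have $\Lambda^{-1}|\cdot|\le\|\cdot\|_\omega\le\Lambda|\cdot|$. The forms in $\Phi$ have norm at most $\Lambda$. The maps $T,D,H$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in each variable.

**(b)** If $\omega$ and $\tilde\omega$ are compatible, then
$$\|T_\omega(y)-T_\omega(y')\|_{\tilde\omega}\le(1-\Lambda^{-1})\|y-y'\|_\omega .$$

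**(c)** We have $H(y,0)=(T(y),1,0)$, and $D,H$ vanish for $s\ge1$. For $\varphi\in\Phi$, the *gap* $g_\varphi=D-\varphi\circ H$ satisfies
$$g_\varphi(y',s')\le g_\varphi(y,s)\quad\text{whenever }s'-s\ge\Lambda|y-y'|.$$

**(d)** We have $\rho\ge0$. If $D(y,0)>0$, then $\rho(y)\ge D(y,0)+\Lambda^{-1}$.

**(e)** For $0\le r<N$ there is a Borel set of pairs $(y,\omega)$, called *$r$-blind*, on which $D_\omega(y,0)>0$ and $T_\omega(y)$ equals a Borel function of $(y,\omega_1,\dots,\omega_{r+1})$. For fixed $y,\omega_1,\dots,\omega_r$, the pair $(y,\omega)$ fails to be $r$-blind with probability at most $\alpha$.

By (c), gaps are nonnegative, so $\rho(T(y))\le D(y,0)$. With (a) and (d), this gives
$$D(y,0)>0\ \Longrightarrow\ |y-T(y)|\ge\Lambda^{-2}.\tag{1}$$

The heart of the paper is the following step. It multiplies the length by $B$, whereas the old dimension is only multiplied by $9$.

**Proposition 1.** *There is an absolute constant $C\ge9$ with the following property. If a chain with parameters $(N,u,\Lambda,\alpha)$ exists and $\Lambda\ge(\Gamma W)^B$, then there is a chain with parameters*
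$$\big(B(N+1),\ 9u+4B^2d,\ \Lambda^C,\ \alpha+6B^2/R\big).$$

**Proof of Theorem 1.** Take
$$B=\lfloor n^{1/4}\rfloor,\quad\nu=\Big\lfloor\frac{\ln n}{4\ln C}\Big\rfloor,\quad N=B+B^2+\dots+B^\nu,\quad R=N^5 .$$
Then $\ln N$ and $d$ are of order $\ln^2n$.

Start from the chain with parameters $(0,1,(\Gamma W)^B,0)$ given by $Y=\{0\}$, $U=\mathbb R$, $\Phi=\{0\}$, $D=0$ and $H=(1-s)_+$. Apply Proposition 1 a total of $\nu$ times. The result is a chain of length $N$ with
$$u\le9^\nu B^2d=O(n^{3/4}\ln^2n),\qquad\ln\Lambda=O(n^{1/2}\ln^2n),\qquad\alpha\le6N^{-2}.$$
For large $n$ we have $u\le n$ and $2\Lambda^5<2^n$.

Write $\mathbb R^n=Y\times Y^\perp$, with the norm $\max(\|y\|_\omega,|y^\perp|)$. Set $S(y,y^\perp)=(\Lambda^{-1}T_\omega(\Lambda y),0)$ and $F=\mathrm{Id}-S$. If $\omega$ is admissible, $S$ is a $(1-\Lambda^{-1})$-contraction with values in the unit ball. Every matrix of $\mathcal K(F)$ is then $\mathrm{Id}-A$ with $\|A\|\le1-\Lambda^{-1}$. Its singular values lie in $[\Lambda^{-3},2\Lambda^2]$, so $F$ is $2^n$-regular.

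An evaluation of $F$ amounts to an evaluation of $T_\omega$. Fix the seed of an algorithm that makes $N-1$ evaluations, and regard its output as an $N$th point. Simulate the algorithm by answering the $t$th query with the function of $(y,\omega_1,\dots,\omega_t)$ given by (e) for $r=t-1$.

The $t$th simulated point depends only on $\omega_1,\dots,\omega_{t-1}$. Hence, with probability at least $1-N\alpha$, it is $(t-1)$-blind for every $t\le N$. In that event the simulation coincides with the true run, and (1) shows that the output satisfies
$$|F(x)|\ge\Lambda^{-3},\qquad|x-x^*|\ge\tfrac12\Lambda^{-5}.$$

By Lemma 2, $\omega$ is admissible with probability at least $1-N^2e^{-d/800}\ge1/2$. Averaging over the seed, we find an admissible $\omega$ for which these two inequalities hold with probability at least $1-12/N$. Since $\ln N$ is of order $\ln^2n$, the theorem follows. $\square$

The rest of this section proves Proposition 1.

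### 3.2. Construction of the new chain

We run $B$ copies of the given chain, one after another, in the same space. A counter $Q_i\in[-1,1]$ controls the passage from copy $i$ to copy $i+1$. It is held down while copy $i$ is unsolved, and a new key appears in the output when it is released. The new norm is chosen to make the counters Lipschitz.

**Keys and constants.** Split a string of length $B(N+1)$ as
$$\omega^1,(k_1,\vartheta_1),\ \omega^2,(k_2,\vartheta_2),\ \dots,\ \omega^B,(k_B,\vartheta_B).$$
The objects of the given chain for the string $\omega^i$ carry the index $i$. Put $\theta_0=0$ and $\theta_i=2i+\vartheta_i$. These numbers lie in $[0,2B+1]$ and differ pairwise by at least $1$.

Let $0<a\le\Lambda^{-7}$; its value is fixed after Claim 1. Set
$$b=\frac14,\qquad\varepsilon=\frac{W^{-B}}{200}\ge\Lambda^{-1},\qquad\tau_i=\frac{a}{8^i\Lambda},\qquad\lambda=\frac{\tau_B}{4\Lambda}.$$

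**The space.** Let $V=Y\times U\times U$. A point $m$ of the new space $\bar Y$ has the components

- $m_0,m_1,m_2\in V$, where we write $m_0=(y,v,v')$;
- $\sigma_i,\sigma_i'\in\mathbb R$, for $1\le i\le B$;
- $\xi_{il}\in\mathbb R^d$, for $1\le l\le i\le B$;
- $\eta_{ij}\in\mathbb R^d$, for $1\le i<j\le B+1$.

**The counters.** For a unit vector $k$, put
$$\operatorname{rd}_k(\xi)=\langle k,\xi\rangle-\tfrac1{20}\,|\xi-\langle k,\xi\rangle k|.$$
Set $\hat\xi_{il}=\operatorname{rd}_{k_i}(\xi_{il})$, $\hat\eta_{ij}=\operatorname{rd}_{k_{j-1}}(\eta_{ij})$ and $\hat\eta_{i0}=0$.

In a pair of indices $ij$, we let $j$ range over $\{0\}\cup\{i+1,\dots,B+1\}$. Put $w_i=m_1-\theta_{i-1}m_0$ and $w_i'=m_2-\theta_{i-1}m_1$. Define
$$
(y_{ij},v_{ij},v'_{ij})=\begin{cases}m_0,&j=0,\\ m_0-\dfrac{w_i}{\theta_{j-1}-\theta_{i-1}},&j>i,\end{cases}
\qquad
I_{ij}=\begin{cases}|w_i|+|w_i'|,&j=0,\\ |w_i'-\theta_{j-1}w_i|,&j>i,\end{cases}
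$$
and
$$
\begin{aligned}
u_{ij}&=(y_{ij},1-\sigma_i,0)+v_{ij}\in U,\\
J_{ij}&=I_{ij}+|v'_{ij}-\theta_iv_{ij}|+|\sigma_i'-\theta_i\sigma_i|+\sum_{l<i}\big(|\sigma_l-1|+|\sigma_l'-\theta_l|\big).
\end{aligned}
$$
The vector $u_{ij}$ reads copy $i$ while cancelling copy $j$. The penalty $J_{ij}$ measures how far $m$ is from containing only these two copies.

Let $M_{i0}=\Lambda\Gamma^{4i-2}$, and $M_{ij}=\Lambda\Gamma^{4i}$ for $j>i$. By induction on $i$, define
$$
\begin{aligned}
L_{ij}&=\hat\eta_{ij}+\min\Big(\hat\xi_{ii},\ \min_{l<i}\big(\hat\xi_{il}-b(1-L_{li})\big)\Big),\\
C_{ij}&=\hat\eta_{ij}+\min\Big(\hat\xi_{ii}-a\,p_i(u_{ij}),\ \min_{l<i}\big(\hat\xi_{il}-b(1-L_{li})\big)\Big)-aM_{ij}J_{ij}.
\end{aligned}\tag{2}
$$
The counters are
$$Q_i=\text{the projection onto }[-1,1]\text{ of }\ (1-\lambda)\max_jC_{ij}+\tau_i.\tag{3}$$

**Pieces and the seminorm.** Write each Euclidean norm as the maximum of the linear forms of norm at most $1$, and $p_i$ as the maximum over $\Phi_i$. Expanding (2) then expresses $L_{ij}$ and $C_{ij}$ as minima of compact families of affine functions of $m$. We call these functions their *pieces*. We use the same word for the affine functions in the corresponding expansions of $\operatorname{rd}_k$, $p_i\circ u_{ij}$ and $J_{ij}$.

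A piece of $C_{ij}$ has *type* $l\le i$ if it comes from the term of the minimum that begins with $\hat\xi_{il}$. Define a seminorm on $\bar Y$ by
$$[m]=\max\Big(\Lambda^{-5}\max_i\|y\|_{\omega^i},\ \ \max_{i,j}\ \max_{\psi\text{ piece of }C_{ij}}W^{-i}|\psi(m)-\psi(0)|\Big).$$
Below, $\operatorname{Lip}$ denotes the Lipschitz constant in $m$ for $[\cdot]$. By construction,
$$\operatorname{Lip}Q_i\le(1-\lambda)W^i,\qquad\operatorname{Lip}y\le\Lambda^6.\tag{4}$$

**Switches.** Put $q_j=\min_{l<j}Q_l$, with $q_1=1$. Put $Q_{B+1}=0$, $\zeta(t)=[t]_{1/4}^{1/2}$ and $\beta_i=\frac12+\frac{i-1}{4B}$. Define
$$
\begin{gathered}
\chi_i=[q_i]_{1-2\varepsilon}^{1-\varepsilon},\qquad f_i=1-[Q_i]_{1/8}^{1/4},\qquad G_i=2[q_i]_{\beta_i}^{\beta_{i+1}}-1,\\
K_0=1-3\varepsilon,\qquad K_j=1-3\varepsilon+3\varepsilon\,\zeta(q_j)\big(1-\zeta(Q_j)\big)\quad(j\ge2),\\
Z_{ij}=\min(Q_i,G_i,K_j),\\
\Delta_{il}=b(1-Q_l)\ \ (l<i),\qquad\Delta_{ii}=aD_i(y,0),\qquad\Delta_i=\max_{l\le i}\Delta_{il},\\
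s_i=\Lambda^7(Q_i+\Delta_i)_+ .
\end{gathered}
$$
We have $0\le\Delta_{il}\le1/2$ and
$$\operatorname{Lip}G_i\le W^i/8,\qquad\operatorname{Lip}K_j\le1,\qquad\operatorname{Lip}\Delta_{il}\le W^{i-1}.\tag{5}$$

**The map.** We define a family of maps $T^s:\bar Y\to\bar Y$, $s\ge0$. The new contraction is $\bar T=T^0$, and the other values of $s$ are needed for (c). With $t_i=s_i+s$, set
$$
\begin{aligned}
o_{ii}&=aD_i(y,t_i),\qquad o_{il}=b\big(1-\min(Q_l,\,1-3\varepsilon\zeta(Q_i))\big)\quad(l<i),\\
x_{il}&=\max(Z_{i0},-\Delta_{il})+o_{il},\\
e_{ij}&=Z_{ij}-Z_{i0}=(Z_{ij}-K_0)_+,\\
z_i&=\chi_i\big(H_i(y,t_i)-(f_iT_i(y),(1-t_i)_+,0)\big)\in U,\\
c_i&=(\chi_if_iT_i(y),\ z_i,\ \theta_iz_i)\in V.
\end{aligned}
$$
The components of $T^s(m)$ are
$$
\begin{gathered}
(m_0,m_1,m_2)=\sum_i(c_i,\ \theta_{i-1}c_i,\ \theta_{i-1}^2c_i),\qquad(\sigma_i,\sigma_i')=\min(t_i,1)\,(1,\theta_i),\\
\xi_{il}=x_{il}k_i,\qquad\eta_{ij}=e_{ij}k_{j-1}.
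\end{gathered}\tag{6}
$$

Call copy $h$ *active* at $m$ if $q_h>1-2\varepsilon$ and $Q_h<1/4$. At most one copy is active. An inactive copy has $c_h=0$, because $Q_h\ge1/4$ implies $f_h=0$ and $t_h\ge1$. Moreover,
$$\text{if copy }h\text{ is active and }j\ne h,\text{ then }K_j=1-3\varepsilon.\tag{7}$$
Indeed, $\zeta(Q_j)=1$ if $0<j<h$, and $\zeta(q_j)=0$ if $j>h$.

### 3.3. The pieces on the range of the map

**Claim 1.** *There is an absolute constant $C_0\ge1$ such that, for every $a\le\Lambda^{-7}$, the following are bounded by $\Lambda^{C_0}$, and are $\Lambda^{C_0}$-Lipschitz in $s$ and in $m$ for $[\cdot]$:*

- *$T^s(m)$ and $D_i(y,t_i)$;*
- *$\psi(T^s(m))$, where $\psi$ is a piece of $p_i\circ u_{ij}$ or of $M_{ij}J_{ij}$, formed with an arbitrary string.*

**Proof.** By (4) and (5), $\operatorname{Lip}s_i\le2\Lambda^7W^i$. The numbers $W^B$, $1/\varepsilon$, $\theta_i$ and the number of components of $m$ are at most $\Lambda$, and $M_{ij}\le\Lambda^5$. The claim now follows from (4), (a) and the explicit formulas for $T^s$, $u_{ij}$ and $J_{ij}$. None of these formulas is recursive. $\square$

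We fix $a=\Lambda^{-C_0-10}$. After multiplication by $a$, the functions in Claim 1 have size and Lipschitz constants at most $\Lambda^{-10}$.

From (4) and (5) we obtain
$$\operatorname{Lip}o_{il}\le W^{i-1},\quad\operatorname{Lip}x_{il}\le\tfrac32W^i,\quad\operatorname{Lip}e_{ij}\le W^i,\quad|x_{il}|+|e_{ij}|\le2.\tag{8}$$
Every piece of $\operatorname{rd}_k$ takes the value $1$ at $k$. At a unit vector separated from $k$, its absolute value is at most $1/10$.

Let $\ell$ be a piece of $L_{ij}$, formed with the same string as $T^s$ or with a compatible one. Induction on $i$ gives
$$|\ell\circ T^s|\le3,\qquad\operatorname{Lip}(\ell\circ T^s)\le3W^i.\tag{9}$$
The function $\ell\circ T^s$ depends on $s$ only through one term $o_{hh}$, whose coefficient has absolute value at most $1$.

Now let $\psi$ be a piece of $C_{ij}$ of type $l$, formed with the same string as $T^s$. By (2) and (6),
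$$\psi\circ T^s=\max(Z_{ij},-\Delta_{il})+E_\psi,\tag{10}$$
where
$$
E_\psi=-aM_{ij}\,\iota\circ T^s+\begin{cases}o_{ii}-a\,\varphi(u_{ij}\circ T^s),&l=i,\\ o_{il}-b(1-\ell\circ T^s),&l<i.\end{cases}
$$
Here $\iota$ is a piece of $J_{ij}$, $\varphi\in\Phi_i$, and $\ell$ is a piece of $L_{li}$. The preceding estimates yield
$$|E_\psi|\le2,\qquad\operatorname{Lip}E_\psi\le W^i/4,\qquad|\partial_sE_\psi|\le3\Lambda^{-10}.\tag{11}$$

Where the maximum in (10) equals $Q_i$, even a small error could destroy the contraction property. The next claim computes $E_\psi$ exactly in that region.

**Claim 2.** *Assume that $q_i\ge\beta_i$ at $m$.*

1. *We have $|E_\psi|\le3\Lambda^{-10}$.*
2. *If $Q_i\le K_j$ and $l<i$, then $E_\psi=0$.*
3. *If $-\varepsilon/8\le Q_i\le K_j$ and $l=i$, then $E_\psi=a\,g_\varphi(y,s_i+s)$.*

**Proof.** We first show, by induction on $l$, that for $l<h\le i$ every piece $\ell$ of $L_{lh}$ satisfies
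$$\ell(T^s(m))=\min\big(Q_l,\,1-3\varepsilon\zeta(Q_h)\big).\tag{12}$$
We have $Q_l\ge1/2$ and $q_l\ge\beta_i\ge\beta_{l+1}$. Hence $t_l\ge1$, $G_l=1$ and $Z_{l0}\ge1/2$. It follows that $x_{ll}=Z_{l0}$. By the induction hypothesis and the definition of $o_{ll'}$, the other terms of the minimum in $L_{lh}$ also equal $Z_{l0}$, piece by piece. Adding $e_{lh}$ gives $Z_{lh}=\min(Q_l,K_h)$. This is (12), because $\zeta(q_h)=1$.

Thus $o_{il}-b(1-\ell\circ T^s)=0$ for $l<i$. The remaining terms of $E_\psi$ are controlled by Claim 1, which proves assertion 1.

Suppose that $Q_i\le K_j$. No copy $h<i$ is active. If a copy $h>i$ is active, then $K_j\ge Q_i>1-2\varepsilon$, so $h=j$ by (7). Hence only $c_i$ or $c_j$ can occur in (6). Substitution shows that, at the point $T^s(m)$, we have $I_{ij}=0$ and $(y_{ij},v_{ij},v_{ij}')=c_i$. Also $t_h\ge1$ for $h<i$. Every norm in $J_{ij}$ therefore vanishes there, and so does $\iota$. This proves assertion 2.

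The same computation gives
$$u_{ij}(T^s(m))=\chi_iH_i(y,t_i)+(1-\chi_i)\big(0,(1-t_i)_+,0\big).$$
If $\chi_i<1$, then $\Delta_i>\varepsilon/4$. In that case $Q_i\ge-\varepsilon/8$ forces $t_i\ge1$, and both terms vanish. So the right side always equals $H_i(y,t_i)$, and assertion 3 follows. $\square$

### 3.4. The contraction property

The new norm is $\|m\|=\max([m],\Lambda^{-C_0-1}|m|)$.

**Claim 3.** *Property (b) holds for $\bar T$, with factor $1-\lambda$.*

**Proof.** Let $\bar T$ and $[\cdot]$ be formed with $\omega$, and let $\tilde\omega$ be compatible with $\omega$. We examine each term of $\|\cdot\|_{\tilde\omega}$. The Euclidean term is handled by Claim 1.

The component $y$ of $\bar T$ agrees at each point with one of the maps $\chi_hf_hT_h(y)$. The strings $\omega^h$ and $\tilde\omega^i$ are compatible, and $\operatorname{Lip}(\chi_hf_h)\le\Lambda^2/2$. By (a) and (b), each of these maps has Lipschitz constant at most
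$$(1-\Lambda^{-1})+\Lambda^{-5}\cdot\Lambda^2\cdot\Lambda^2/2\le1-\lambda$$
from $[\cdot]$ to $\Lambda^{-5}\|\cdot\|_{\tilde\omega^i}$. Lemma 1 applies.

It remains to prove that $\operatorname{Lip}(\psi\circ\bar T)\le(1-\lambda)W^i$ for each piece $\psi$ of $C_{ij}$ formed with $\tilde\omega$. If $\tilde\omega\ne\omega$, separation, (8), (9) and Claim 1 give the bound
$$\tfrac1{10}\cdot\tfrac52W^i+3bW^{i-1}+2\Lambda^{-10}\le W^i/2 .$$

Let $\tilde\omega=\omega$, and let $l$ be the type of $\psi$. Consider the set
$$\Omega=\{m:\ -\Delta_{il}<Q_i<\min(G_i,K_j)\}.$$
Outside $\Omega$, (10) shows that $\psi\circ\bar T$ agrees with one of $G_i+E_\psi$, $K_j+E_\psi$ and $-\Delta_{il}+E_\psi$. By (5) and (11), these functions are $W^i/2$-Lipschitz.

On $\Omega$ we have $G_i>-1$, so $q_i>\beta_i$ and Claim 2 applies. If $l<i$, then $\psi\circ\bar T=Q_i$ on $\Omega$, and we conclude by (4) and Lemma 1.

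If $l=i$, then $Q_i>-a\Lambda>-\varepsilon/8$ on $\Omega$. Thus $\psi\circ\bar T$ agrees on $\Omega$ with
$$X=Q^++a\,g_\varphi\big(y,\Lambda^7(Q^++\Delta_i)\big),\qquad Q^+=\max(Q_i,-\Delta_i).$$
We show that $X$ has the required Lipschitz constant on all of $\bar Y$. Given $m$ and $m'$, put $t=(1-\lambda)W^i[m-m']$. Then
$$Q^+(m')\le Q^+(m)+t,\qquad|\Delta_i(m')-\Delta_i(m)|\le t/2,\qquad\Lambda|y(m')-y(m)|\le\Lambda^7t/2 .$$
The expression defining $X$ is nondecreasing in $Q^+$, since $a\Lambda^7(\Lambda+\Lambda^2)\le1$. Therefore
$$X(m')\le Q^+(m)+t+a\,g_\varphi\Big(y(m'),\Lambda^7\big(Q^+(m)+t+\Delta_i(m')\big)\Big)\le X(m)+t,$$
where the last inequality is (c). Exchanging $m$ and $m'$ and using Lemma 1 completes the proof. $\square$

### 3.5. The new gaps

Set
$$
\begin{aligned}
D^*(m)&=\max\Big(0,\ \max_iW^{-i}(1-5\varepsilon-Q_i)\Big),\\
\gamma_{il}(m)&=D^*(m)-W^{-i}\big(1-5\varepsilon-\max(Z_{i0},-\Delta_{il})\big).
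\end{aligned}
$$
A point of $\bar U$ is a triple $(m,t,r)$, where $m\in\bar Y$, $t\in\mathbb R$, and $r$ has real coordinates $r_0$ and $r_{il}$, $1\le l\le i\le B$. Counting components gives $\dim\bar U\le9u+4B^2d$.

The set $\bar\Phi$ consists of the form $r_0$ and of the forms
$$W^{-i}\big((1-5\varepsilon-\psi(0))\,t-(\psi(m)-\psi(0))\big)+r_{il},$$
where $\psi$ is a piece of $C_{i0}$ of type $l$. Finally, put
$$\bar D(m,s)=(1-s)_+D^*(m),\qquad\bar H(m,s)=(1-s)_+\big(T^s(m),1,r\big),$$
with $r_0=\min(D^*,\varepsilon^2s)$ and $r_{il}=\min(\gamma_{il},\varepsilon^2s)$.

The coefficients of all pieces are bounded by an absolute power of $\Lambda$. With Claim 1, this gives (a) with $\Lambda^C$ in place of $\Lambda$, for $C$ large enough.

**Claim 4.** *For a large enough absolute constant $C$, properties (c) and (d) hold with $\Lambda^C$ in place of $\Lambda$.*

**Proof.** We have $\bar\rho=\max\big(0,\max_iW^{-i}(1-5\varepsilon-C_{i0})\big)\ge0$. Suppose that $D^*>0$, with the maximum attained at $i$. Then $Q_i<1$, and (3) gives $C_{i0}\le Q_i-\tau_i+2\lambda$. Thus $\bar\rho\ge D^*+W^{-B}\tau_B/2$. This proves (d).

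We turn to (c). The gap of $r_0$ is $(1-s)_+(D^*-\varepsilon^2s)_+$, which has the required monotonicity. By (10), the gap associated with a piece $\psi$ of $C_{i0}$ of type $l$ is $(1-s)_+P$, where
$$P=(\gamma_{il}-\varepsilon^2s)_++W^{-i}E_\psi .$$
It suffices to show that $\gamma_{il}\ge0$, so that $r=0$ at $s=0$, and that for $0\le s\le1$,
$$P\ge0,\qquad\partial_sP+\Lambda^{-C}|\nabla_mP|\le0\quad\text{a.e.}\tag{13}$$
The monotonicity in (c) then follows by integration along almost every segment and by continuity.

We distinguish four cases according to $m$. In the last three, $q_i\ge3/4$, so $G_i=1$ and Claim 2 applies.

*Case 1: $q_i<3/4$.* Then $D^*\ge W^{1-i}/5\ge25W^{-i}$. Hence $\gamma_{il}\ge23W^{-i}$, while $|E_\psi|\le2$.

*Case 2: $q_i\ge3/4$ and $Q_i>K_0$.* Then $Z_{i0}=1-3\varepsilon$. Hence $\gamma_{il}\ge2\varepsilon W^{-i}$, while $|E_\psi|\le3\Lambda^{-10}$.

*Case 3: $q_i\ge3/4$, $l=i$ and $Q_i<-\varepsilon/8$.* Then $\gamma_{ii}\ge W^{-i}(-a\Lambda-Q_i)\ge\varepsilon W^{-i}/9$, while $|E_\psi|\le3\Lambda^{-10}$.

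In these three cases $\gamma_{il}\ge\varepsilon^2+W^{-i}|E_\psi|$, because $W^{-i}\ge200\varepsilon$. So $P=\gamma_{il}-\varepsilon^2s+W^{-i}E_\psi\ge0$. By (11), $\partial_sP\le-\varepsilon^2/2$. Since $|\nabla_mP|$ is bounded by an absolute power of $\Lambda$, (13) follows.

*Case 4: all remaining points.* Here $Z_{i0}=Q_i$, so $\gamma_{il}\ge0$. By Claim 2, $E_\psi$ equals $0$ or $a\,g_\varphi(y,s_i+s)$. The functions $(\gamma_{il}-\varepsilon^2s)_+$ and $g_\varphi(y,s_i+s)$ each satisfy (13) on the whole space. For the second one, this follows from (c) for the given chain and the Lipschitz bound on $s_i$. Lemma 1 then gives (13) for $P$. $\square$

### 3.6. One key at a time

**Claim 5.** *Property (e) holds, with failure probability $\alpha+6B^2/R$.*

**Proof.** Write $r=(i-1)(N+1)+r'$ with $0\le r'\le N$. Then $(k_i,\vartheta_i)$ is the first of the $B$ new keys that is not among the first $r$ keys. Declare $m$ to be $r$-blind if, for all $h\ge i$ and $l\le h$,
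$$
\begin{gathered}
\hat\xi_{hl}\le0,\qquad\hat\eta_{l,h+1}\le0,\qquad|w_l|\le R|w_l'-\theta_hw_l|,\\
|v|\le R|v'-\theta_hv|,\qquad|\sigma_h|\le R|\sigma_h'-\theta_h\sigma_h|,
\end{gathered}\tag{14}
$$
and if, in the case $r'<N$, the pair $(y,\omega^i)$ is $r'$-blind.

The inequality $\operatorname{rd}_k(\xi)>0$ implies $\langle k,\xi\rangle>|\xi|/40$. By Lemma 2, this has probability at most $1/R$. The vectors $w_l,w_l'$ do not depend on $\theta_h$, so Lemma 3 applies to the other conditions. Hence (14) fails with probability at most $6B^2/R$.

Assume now that $m$ is $r$-blind.

*Step 1: if $j>i$ and $l<j$, then $C_{lj}\le C_{l0}$.* By (14) with $h=j-1$, we have $\hat\eta_{lj}\le0$ and $|w_l|\le RJ_{lj}$. The triangle inequality gives
$$J_{l0}\le J_{lj}+(4B+4)|w_l|\le\Gamma J_{lj},\qquad|u_{lj}-u_{l0}|\le2J_{l0}.$$
The assertion follows from (2), since $(2\Lambda+M_{l0})\Gamma\le M_{lj}$.

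*Step 2: for $h\ge i$,*
$$C_{h0}\le-a\rho_h(y)\le0,\qquad C_{h0}\le-b(1-C_{lh})\quad(l<h).\tag{15}$$
By (14), $|u_{h0}-(y,1,0)|\le RJ_{h0}$. The first inequality follows, since $\hat\xi_{hh}\le0$ and $M_{h0}\ge\Lambda R$.

For the second, use the identities
$$(y_{lh},v_{lh},v_{lh}')=\frac{-w_h}{\theta_{h-1}-\theta_{l-1}},\qquad w_l'-\theta_{h-1}w_l=w_h'-\theta_{l-1}w_h .$$
They give $J_{lh}+|u_{lh}|\le(4B+5)J_{h0}\le\Gamma J_{h0}$. Therefore
$$L_{lh}\le C_{lh}+aM_{lh}\Gamma J_{h0}\le C_{lh}+aM_{h0}J_{h0}.$$
Insert this bound and $\hat\xi_{hl}\le0$ into the definition of $C_{h0}$.

*Step 3: the later counters are held down.* For $h\ge i$, Step 1 shows that the maximum in (3) is $C_{h0}$. Thus $Q_h\le\tau_h\le1/8$. In particular, $\bar D(m,0)>0$.

Let $l<h$ and $Q_l<1$. Then $(1-\lambda)C_{lh}\le Q_l-\tau_l$, and (15) gives
$$(1-\lambda)C_{h0}+\tau_h\le-b(1-Q_l)+b\lambda-b\tau_l+\tau_h\le-\Delta_{hl}.$$
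Hence $Q_h\le-\Delta_{hl}$. If instead $Q_l=1$, then $\Delta_{hl}=0$. So $s_h=0$ as soon as $Q_h\le-\Delta_{hh}$.

For $h>i$ this last inequality holds, because the choice $l=i$ gives $Q_h\le-7/32\le-a\Lambda$.

It also holds for $h=i$ when $r'<N$. Indeed, then $D_i(y,0)>0$, and (d) and (15) give
$$(1-\lambda)C_{i0}+\tau_i\le-(1-\lambda)a\big(D_i(y,0)+\Lambda^{-1}\big)+\tau_i\le-\Delta_{ii}.$$

*Step 4: the value of $\bar T(m)$.* If $s_h=0$, then $Q_h\le-\Delta_h\le0$. The formulas with $s=0$ then give $x_{hl}=0$, $z_h=0$ and $t_h=0$. Since $Q_i\le1/8$, we also have $\zeta(Q_i)=0$, $e_{lj}=0$ for $j>i$, and $c_h=0$ for $h>i$.

By Step 1, the counters $Q_l$ with $l<i$ can be computed from the $C_{lj}$ with $j\le i$. These involve only the first $r$ keys. The same is then true of $\chi_i$ and, for $l<i$, of $s_l$, $c_l$, $x_{ll'}$ and $e_{lj}$ with $j\le i$.

If $r'<N$, the only other contribution to (6) comes from $c_i=(\chi_iT_i(y),0,0)$. By (e) for the given chain, it is a function of $m$ and the first $r+1$ keys.

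If $r'=N$, the key of rank $r+1$ is $(k_i,\vartheta_i)$. Then $C_{i0}$, $Q_i$ and all contributions with index $i$ are functions of $m$ and the first $r+1$ keys. In both cases the resulting expression for $\bar T(m)$ is Borel. $\square$

Claims 3, 4 and 5 complete the proof of Proposition 1, and hence of Theorem 1.

## 4. The upper bound when the plenary hull is known

**Proof of Theorem 2.** The support function of $\mathcal P$ at rank-one matrices determines the sets $\mathcal Pu$. Let $\phi(u)$ be the point of $\mathcal Pu$ nearest to $0$. The map $\phi$ is continuous, and
$$\langle Au,\phi(u)\rangle\ge|\phi(u)|^2,\qquad|\phi(u)|\ge|u|/\kappa\qquad(A\in\mathcal P).\tag{16}$$

**Claim 6.** *Let $E$ be a nonempty finite subset of the unit ball. There is $x\in\mathbb R^n$ such that, for every $y$, at most $\frac n{n+1}|E|$ points $z\in E$ satisfy $\langle y,\phi(x-z)\rangle>0$.*

**Proof.** Let $\mathcal C(x)$ be the intersection of the sets $\operatorname{co}\{\phi(x-z):z\in E'\}$ over all $E'\subset E$ with $|E'|>\frac n{n+1}|E|$. Any $n+1$ such subsets have a common element, so $\mathcal C(x)\neq\emptyset$ by Helly's theorem. The map $\mathcal C$ is locally bounded, with closed graph and convex values.

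Fix $A\in\mathcal P$. If $|x|=\kappa^2+2$ and $z\in E$, then (16) gives
$$\langle Ax,\phi(x-z)\rangle\ge|\phi(x-z)|\,\big(|\phi(x-z)|-\kappa\big)>0.$$
Lemma 4, applied to $A^{\mathsf T}\mathcal C$, yields $x$ with $0\in\mathcal C(x)$. For this $x$, no linear form is positive on $\{\phi(x-z):z\in E'\}$ for a subset $E'$ of the above size. $\square$

Put $r=\delta/(3\kappa^3)$. Start with an $r$-net $E$ of the unit ball having at most $(3/r)^n$ points. Evaluate $F$ at a point $x$ given by Claim 6. If $|F(x)|\le\delta$, stop. Otherwise keep only the points $z\in E$ with $\langle F(x),\phi(x-z)\rangle>0$, and repeat.

A point $z$ with $|z-x^*|\le r$ is never discarded. Indeed, the mean value theorem [4, Proposition 2.6.5] and the inclusion $\mathcal K(F)\subset\operatorname{plen}\mathcal P$ give $F(x)=A(x-x^*)$ for some $A\in\mathcal P$. If $|F(x)|>\delta$, then $|x-z|>2\delta/(3\kappa)$. By (16),
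$$\langle F(x),\phi(x-z)\rangle\ge|\phi(x-z)|\,\big(|\phi(x-z)|-\kappa r\big)>0 .$$
Each unsuccessful evaluation multiplies $|E|$ by at most $n/(n+1)$. There are therefore at most $n(n+1)\ln(3/r)$ of them. $\square$

## 5. Connections with known results

### 5.1. Contractions for a known norm

Given a norm and $\gamma<1$, the set $\{\mathrm{Id}-A:\|A\|\le\gamma\}$ is compact, convex and plenary. Theorem 2 therefore applies to contractions in any known norm. It says nothing about running time. For $\ell_p$ norms, polynomial or quasipolynomial running times have recently been obtained [5,14,16]. By Theorem 1, the polynomial bounds of [2,7] have no counterpart for algorithms that are given only the map.

### 5.2. Earlier lower bounds

Hiding a sequence of directions that are disclosed one at a time is a classical device, due to Nemirovski and Yudin [12]. In its usual form each direction uses up a dimension, so the resulting bound is at most $n$. Proposition 1 removes this limit by reusing the same space $B$ times.

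Exponential lower bounds are known for Brouwer fixed points [9], and hardness results are known for contractions in general metrics [6]. These results do not require convex combinations of Jacobians to be nonsingular. That requirement is the main difficulty in Section 3.

### 5.3. Limits of Theorem 1

Picard iteration needs no knowledge of the norm, and it gains a digit every $O(1/(1-\gamma))$ steps. A superpolynomial lower bound at the accuracy of Theorem 1 therefore requires $1-\gamma$ to be superpolynomially small.

Our bound is quasipolynomial because Proposition 1 multiplies both the dimension and $\ln\Lambda$ by a constant. We do not know whether $n^{c\ln n}$ can be replaced by $\exp(n^c)$.

## References

[1] J.-P. Aubin, H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC*, 2024.

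[3] F.H. Clarke, On the inverse function theorem, *Pacific J. Math.* 64 (1976) 97–102.

[4] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] C. Daskalakis, G. Farina, B.H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863.

[6] C. Daskalakis, C. Tzamos, M. Zampetakis, A converse to Banach's fixed point theorem and its CLS-completeness, *Proc. STOC*, 2018.

[7] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, *Proc. FOCS*, 2025.

[8] J.-B. Hiriart-Urruty, Characterizations of the plenary hull of the generalized Jacobian matrix, *Math. Program. Study* 17 (1982) 1–12.

[9] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5 (1989) 379–416.

[10] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* 15 (1999) 200–213.

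[11] C. Imbert, Support functions of the Clarke generalized Jacobian and of its plenary hull, *Nonlinear Anal.* 49 (2002) 1111–1125.

[12] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] B.H. Pourciau, Hadamard's theorem for locally Lipschitzian maps, *J. Math. Anal. Appl.* 85 (1982) 279–285.

[14] A. Soleymani, G. Farina, A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122.

[15] T.H. Sweetser, A minimal set-valued strong derivative for vector-valued Lipschitz functions, *J. Optim. Theory Appl.* 23 (1977) 549–562.

[16] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, preprint, arXiv:2612.20066.
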